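\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\def\Cset{\mathbb{C}}
\def\Rset{\mathbb{R}}
\def\Zset{\mathbb{Z}}
\def\cF{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\title{\bf Observability and Identifiability of SIS and SEIRS Dynamics\\
from Primo-Infections Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the SIS and SEIRS models counting reinfections, without
infection-induced mortality, when the only measurement is a constant fraction
of the number of primo-infected. This fraction and all the rates are positive
and unknown. For the SEIRS model, we prove that exact data on any time interval
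determine the six coefficients, the four aggregated compartments and the
never-infected, primo-exposed and primo-infected ones, up to an explicit
exchange of the latency and recovery rates, if and only if the prevalence is
not constant. No genericity assumption is made. For the SIS model with
non-constant prevalence, the same data determine the coefficients and the
state, except possibly for special initial conditions at explicit resonant
values of the rates. This strengthens a theorem of Fang and Bliman, which
treats the SIS model with known mortality and also uses the total number of
infected. We also find all the SIS trajectories with non-constant prevalence
for which these two measurements together are insufficient.
\end{abstract}

\section{INTRODUCTION}

Fitting a compartmental model to epidemic data makes sense only if error-free
data determine its parameters and its state. These properties, identifiability
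and observability, are surveyed in \cite{Cunniffe}. Computer algebra can test
them for generic parameters and initial conditions \cite{Hong}, but this leaves
open what happens on a given trajectory. Kubik et al.\ \cite{Kubik} established
joint observability and identifiability of a SIRS model from an unknown
fraction of the infected. For the SEIR model, the prevalence determines the
latency and recovery rates only up to their exchange; see Ovchinnikov et al.\
\cite{Ovchinnikov} and Campillo-Funollet and Van Yperen \cite{Campillo}.

Less is known about data that distinguish first infections from later ones.
Following Katriel \cite{Katriel}, Fang and Bliman \cite{FB} introduced a SEIRS
model that counts reinfections. For its SIS simplification with known
mortality, they proved \cite[Theorem 6]{FB} that an unknown fraction $y$ of the
infected does not determine the parameters and the state, whereas $y$ together
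with the same fraction $y_1$ of the primo-infected does. Their proof divides by
a quantity that is generically nonzero. State observers for this SIS system
were then built by Fang et al.\ \cite{FBEU}; see also \cite{Fang}. We know of
no earlier identifiability result based on $y_1$ alone. The abstract of
\cite{FB} presents each of the two measurements as insufficient by itself, but
this is proved there only for $y$.

In this article we discard $y$, take the mortality rate as a further unknown,
and restore latency and waning immunity. As in \cite[Theorem 6]{FB}, there is
no infection-induced mortality. The models are given in Section \ref{se2}.
Section \ref{se3} shows that $y_1$ suffices for the SIS model with non-constant
prevalence, outside explicit resonant cases. Section \ref{se4} studies the
SEIRS trajectories in complex time. Section \ref{se5} contains the main result,
Theorem \ref{thSEIRS}: along \emph{every} SEIRS trajectory with non-constant
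prevalence, $y_1$ determines the coefficients and the state up to the exchange
mentioned above.

The proofs read the parameters at the complex singularities of the output, an
idea used by Fefferman \cite{Fefferman} for neural networks. The singularities
met here are logarithmic psi-series, a classical object \cite{Hille}. Our
convergence proof for them is of the same kind as that of Viswanath and
\c{S}ahuto\u{g}lu \cite{VS} for the Lorenz system. The rescalings that produce
the singularities are in the spirit of Painlev\'e's small parameter method
\cite{Conte} and of Zalcman's lemma \cite{Zalcman}.

\section{SEIRS AND SIS MODELS COUNTING PRIMO-INFECTIONS}
\label{se2}

Without infection-induced mortality, the normalized model of \cite{FB} contains
the closed subsystem
\begin{subequations}
\label{SEIRS}
\begin{gather}
\dot S=\mu-\beta SI+\omega R-\mu S,\qquad \dot E=\beta SI-(\sigma+\mu)E,\\
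\dot I=\sigma E-(\gamma+\mu)I,\qquad \dot R=\gamma I-(\omega+\mu)R,\\
\dot S_1=\mu-\beta S_1I-\mu S_1,\qquad
\dot E_1=\beta S_1I-(\sigma+\mu)E_1,\qquad
\dot I_1=\sigma E_1-(\gamma+\mu)I_1 .
\end{gather}
\end{subequations}
The variables $S,E,I,R$ are the proportions of susceptible, exposed, infectious
and recovered individuals. The variable $S_1$ counts those never infected, and
$E_1,I_1$ those exposed and infectious for the first time. The coefficient
$\mu$ is the birth and death rate, $\beta$ is the contact rate, and
$\sigma,\gamma,\omega$ are the rates at which latency, infectiousness and
immunity end. The SIS system of \cite[Theorem 6]{FB} is
\begin{subequations}
\label{SIS}
\begin{gather}
\dot S=\mu-\beta SI-\mu S+\gamma I,\qquad \dot I=\beta SI-(\gamma+\mu)I,\\
\dot S_1=\mu-\beta S_1I-\mu S_1,\qquad \dot I_1=\beta S_1I-(\gamma+\mu)I_1 .
\end{gather}
\end{subequations}
In both cases the outputs are
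\[
y:=\alpha I,\qquad y_1:=\alpha I_1 .
\]

\begin{Def}
A \emph{configuration} of \eqref{SEIRS}, resp.\ \eqref{SIS}, is a choice of
positive coefficients, including $\alpha$ and $\mu$, and of a nonnegative
initial state with $S+E+I+R=1$, resp.\ $S+I=1$. An output \emph{determines} a
configuration if no other configuration of the same system produces it.
\end{Def}

This notion combines global identifiability and observability. The solutions
are analytic on $[0,+\infty)$, so two outputs that agree on a nonempty open
interval agree everywhere. The natural constraints $\alpha\le1$, $S_1\le S$,
$E_1\le E$, $I_1\le I$ are not needed for our uniqueness results and are not
imposed. When they hold strictly, they also hold nearby in the continuous
families of indistinguishable configurations exhibited below.

Throughout, $D:=d/dt$ and $\lambda:=\beta I$. When two configurations are
compared, the second carries tildes, and $\Delta f:=\tilde f-f$.

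\section{OBSERVABILITY AND IDENTIFIABILITY OF THE SIS MODEL}
\label{se3}

Let $r:=\beta-\gamma-\mu$, and define the set of resonances
\[
\mathcal N:=\{2\}\cup\{1/n:\ n\in\Zset,\ n\neq0,-1\}.
\]

\begin{Thm}
\label{thSIS}
Consider a configuration of \eqref{SIS} for which $I$ is not constant.
\begin{enumerate}
\item If $r/\mu\notin\mathcal N$, in particular if $r>2\mu$, then $y_1$
determines the configuration. If $r/\mu\in\mathcal N$, then, for given
coefficients and $I(0)$, the same holds for all but at most two values of
$S_1(0)$.
\item The pair $(y,y_1)$ fails to determine the configuration if and only if
\begin{equation}
\label{exc}
\beta=\gamma+\frac\mu2,\qquad S_1\equiv\frac{\mu}{\mu+2\beta I},\qquad
I_1\equiv S_1I .
\end{equation}
Such trajectories exist, and on them $\gamma$ is undetermined even if $\mu$ is
known.
\end{enumerate}
\end{Thm}

\begin{proof}
We have $\dot\lambda=(r-\lambda)\lambda$. Being non-constant, $\lambda$ extends
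to a meromorphic function on $\Cset$ with at least one pole. For any pole
$t_0$, put
\[
\tau:=t-t_0,\qquad e_a:=\frac{e^{a\tau}-1}{a}\quad(a\ne0),\qquad e_0:=\tau .
\]
Then $\lambda=\dot e_r/e_r$. The function $U:=1-S_1$ solves
$\dot U=\lambda(1-U)-\mu U$, whence
\begin{equation}
\label{U}
U=e^{-\mu\tau}\,\frac{K+e_{r+\mu}}{e_r},
\end{equation}
where $K$ is the residue of $U$ at $t_0$. Moreover
$(D+\gamma+\mu)y_1=\alpha(D+\mu)U$. A second configuration with the same $y_1$
therefore satisfies
\begin{equation}
\label{PU}
\alpha P(D)U=\tilde\alpha\tilde P(D)\tilde U,\qquad
P(\xi):=(\xi+\mu)(\xi+\tilde\gamma+\tilde\mu),\quad
\tilde P(\xi):=(\xi+\tilde\mu)(\xi+\gamma+\mu).
\end{equation}
If $\tilde\lambda$ is constant, $\tilde U$ is a linear combination of
exponentials. Otherwise it has the form \eqref{U}. By \eqref{PU}, $U$ and
$\tilde U$ have the same poles. Since $\tilde P(-\mu)=\gamma\Delta\mu$, the
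equality $P=\tilde P$ implies $\tilde\mu=\mu$ and then $\tilde\gamma=\gamma$.
If in addition $\alpha,\lambda,U$ agree, so do the configurations, because
$\beta=r+\gamma+\mu$, $I=\lambda/\beta$ and $I_1=y_1/\alpha$.

\medskip\noindent$\bullet$ {\bf Measuring $y_1$, when $U$ has a pole.}
Take this pole as $t_0$ for both configurations. The polar parts in \eqref{PU}
give $\alpha KP(D)\tau^{-1}=\tilde\alpha\tilde K\tilde P(D)\tau^{-1}$, so
$P=\tilde P$. Then $(D+\mu)(\alpha U-\tilde\alpha\tilde U)=0$, that is, for
some constant $k$,
\begin{equation}
\label{exps}
\alpha(K+e_{r+\mu})\,e_{\tilde r}
-\tilde\alpha(\tilde K+e_{\tilde r+\mu})\,e_r=k\,e_re_{\tilde r}.
\end{equation}
If $\tilde r=r$, the linear independence of $1,e_r,e_{r+\mu}$ gives
$\tilde\alpha=\alpha$ and $\tilde K=K$, and the configurations agree.

Suppose $\tilde r\neq r$. If $r=-\mu$, the first product in \eqref{exps}
contains $\tau e^{\tilde r\tau}$ (or $\tau^2$ if $\tilde r=0$), which nothing
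cancels. So $r\ne-\mu$, and likewise $\tilde r\neq-\mu$. If $r=0$, the terms
containing the factor $\tau$ give
$\tilde\alpha(\tilde K+e_{\tilde r+\mu})+ke_{\tilde r}=0$, which is impossible.
So $r\ne0$, and likewise $\tilde r\ne0$. Now $e^{(r+\mu)\tau}$ can cancel only
if $r+\mu\in\{r+\tilde r,\tilde r\}$, and $e^{(\tilde r+\mu)\tau}$ only if
$\tilde r+\mu\in\{r+\tilde r,r\}$. Hence $\{r,\tilde r\}=\{\mu,2\mu\}$.

Say $r=\mu$ and $\tilde r=2\mu$. With $w:=e^{\mu\tau}$, \eqref{exps} reads
\[
\alpha\Big(\frac{w+1}{2}+\frac{\mu K}{w-1}\Big)
-\frac{2\tilde\alpha}{3}\,\frac{w^3-1+3\mu\tilde K}{w^2-1}=k .
\]
The behavior at $w=-1$, $\infty$ and $1$ forces $\tilde K=2/(3\mu)$ and
$K=1/(2\mu)$. Thus $U$ and $\tilde U$ are fixed rational functions of $w$. The
function $w$ is determined by $\lambda$, and up to sign by $\tilde\lambda$.
This gives at most one exceptional value of $S_1(0)$ when the growth rate is
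$\mu$, and at most two when it is $2\mu$.

\medskip\noindent$\bullet$ {\bf Measuring $y_1$, when $U$ is entire.}
Here $K=0$. If $r\neq0$, then $e_{r+\mu}$ must also vanish at $\tau=2\pi i/r$,
so $n:=\mu/r$ is an integer different from $0$ and $-1$. With now
$w:=e^{r\tau}=\lambda/(\lambda-r)$,
\begin{equation}
\label{Uent}
U=\frac{r}{r+\mu}\sum_{j=0}^{n}w^{-j}\quad(r>0),\qquad
U=-\frac{r}{r+\mu}\sum_{j=1}^{|n|-1}w^{j}\quad(r<0).
\end{equation}
This case concerns at most one value of $S_1(0)$, which we count as
exceptional.

If $r=0$, then $U=(1-e^{-\mu\tau})/(\mu\tau)$. Distinct exponentials are
linearly independent over $\Cset(t)$, and the component of $\alpha P(D)U$ along
$e^{0t}$ is $(\alpha/\mu)P(D)\tau^{-1}$. So the entire function $\tilde U$ is
not a linear combination of exponentials, which leaves only
$\tilde r=\tilde K=0$. Comparing the components along $e^{0t}$ gives
$\tilde t_0=t_0$, $P=\tilde P$ and $\tilde\alpha/\tilde\mu=\alpha/\mu$. The
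configurations agree, and assertion 1 is proved.

\medskip\noindent$\bullet$ {\bf Measuring $y$ and $y_1$.}
As observed in \cite{FB}, the identity $\dot y/y=r-(\beta/\alpha)y$ determines
$r$ and $\alpha/\beta$, hence $\lambda$. By the above, only the case where both
$U$ and $\tilde U$ have the form \eqref{Uent}, with the same $w$, remains.
Since $P(r)=(r+\mu)\tilde\beta$ and $\tilde P(r)=(r+\tilde\mu)\beta$, relation
\eqref{PU} says that $F(D)$ and $\tilde F(D)$ map the respective sums in
\eqref{Uent} to the same function, where $F:=P/P(r)$ and
$\tilde F:=\tilde P/\tilde P(r)$.

If $r>0$, the quadratic polynomials $F,\tilde F$ agree at $r,0,-r$, so
$P=\tilde P$. If $r<0$, the sums may be extended to $j=|n|$ and
$j=|\tilde n|$ respectively, because $F(-\mu)=\tilde F(-\tilde\mu)=0$. When
$|n|,|\tilde n|\ge3$, the polynomials then agree at $r,2r,3r$, and again
$P=\tilde P$. In these cases the configurations agree.

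Otherwise, say $n=-2$. Then $\tilde F(-\mu)=F(-\mu)=0$, so $\tilde\mu=\mu$ and
$\tilde S_1=S_1=1-w=\mu/(\mu+2\lambda)$. Subtracting the two equations for
$y_1$ gives $(y_1-yS_1)\Delta\gamma=0$. So either the configurations agree or
\eqref{exc} holds.

Conversely, let $r=-\mu/2$. The functions $S_1,I_1$ in \eqref{exc} satisfy
$\dot S_1=\lambda S_1=\mu-(\lambda+\mu)S_1$ and $\dot I_1=rI_1$, so they solve
\eqref{SIS}. The outputs depend only on $\mu$, $\lambda$ and $\alpha/\beta$,
which can be kept fixed while $\gamma$ increases.
\end{proof}

\section{BEHAVIOR OF THE SEIRS MODEL IN COMPLEX TIME}
\label{se4}

For \eqref{SEIRS} we have no explicit solution, and the singularities must be
found by other means. Put
\begin{gather*}
B:=\sigma\beta,\quad g:=\sigma\gamma,\quad m:=\sigma+\gamma+\mu,\quad
\kappa:=\sigma\alpha,\quad \delta:=\omega+\mu,\quad p:=m+\mu,\\
x:=\lambda+\mu,\qquad s:=BS,\qquad \rho:=BR .
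\end{gather*}
Eliminating $E=1-S-I-R$, we obtain
\begin{equation}
\label{red}
\dot x=B+m\mu-s-\rho-mx,\qquad \dot s=\mu B+\omega\rho-xs,\qquad
\dot\rho=g(x-\mu)-\delta\rho .
\end{equation}
With $L:=(D+\sigma+\mu)(D+\gamma+\mu)=D^2+pD+q$, where $q:=g+m\mu$, we also
have
\begin{equation}
\label{out}
L\lambda=s\lambda,\qquad \dot S_1=\mu-xS_1,\qquad
Ly_1=\kappa\lambda S_1=\kappa(D+\mu)(1-S_1).
\end{equation}
Let $v:=\rho+g-B-m\mu$ and $\chi:=g\mu+\delta(B+m\mu-g)$. Eliminating $s$ from
\eqref{red} gives
\begin{equation}
\label{second}
\ddot x+x\dot x+m(\dot x+x^2-\mu^2)+(x-\mu)v=0,\qquad
\dot v=gx-\delta v-\chi .
\end{equation}
Since $S_1$ and $y_1$ solve linear equations, they continue analytically along
any path along which $(x,s,\rho)$ does.

Let $\cF:=\Cset[\ell]((t))$ be the ring of formal Laurent series in $t$ whose
coefficients are polynomials in $\ell$. The symbol $\ell$ stands for $\log t$:
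with $\partial:=d/d\ell$, we set $D(t^nf(\ell))=t^{n-1}(n+\partial)f(\ell)$. In
the next lemma the vector $\Theta:=(\mu,m,\omega,g,B)$ is allowed to be
complex.

\begin{Lem}
\label{leSeries}
For each $(\Theta,a,h)\in\Cset^7$, system \eqref{red} has a unique solution in
$\cF^3$ such that
\[
x=\frac2t+\sum_{n\ge0}x_n(\ell)t^n,\qquad \rho=\sum_{n\ge0}\rho_n(\ell)t^n,
\qquad \rho_0(0)=a,\quad x_1(0)=h .
\]
Every solution in $\cF^3$ whose component $x$ has this form is one of these.
Moreover:
\begin{enumerate}
\item The coefficient of $t^n$ in $(tx,t^2s,t\rho)$ has degree at most $n$ in
$\ell$ and is polynomial in $(\Theta,a,h)$.
\item Denoting by $v_0$ the coefficient of $t^0$ in $v$, and by dots terms of
lower degree in $\ell$,
\begin{equation}
\label{coef}
\begin{gathered}
x_0=m,\qquad \rho_0=2g\ell+a,\qquad \partial(3+\partial)x_1=-4m^2-2v_0,\\
x_1=-\tfrac23g\ell^2+\cdots,\qquad x_2=gm\ell^2+\cdots .
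\end{gathered}
\end{equation}
\item For $(\Theta,a,h)$ in a compact set, there is $c>0$ such that the series
$(tx,t^2s,t\rho)$ converge uniformly for $|t|\max(1,|\ell|)\le c$.
\end{enumerate}
\end{Lem}

\begin{proof}
If $x$ has the stated form, the third equation of \eqref{red} shows that $\rho$
has no negative power of $t$, and the first that $s$ starts with $2t^{-2}$. So
$(X,Y,Z):=(tx,t^2s,t\rho)=\sum_{n\ge0}V_n(\ell)t^n$ with $V_0=(2,2,0)$, and
\begin{align*}
t\dot X&=X-Y-t(Z+mX)+(B+m\mu)t^2,\\
t\dot Y&=2Y-XY+\omega t^2Z+\mu Bt^3,\\
t\dot Z&=Z+t(gX-\delta Z)-g\mu t^2 .
\end{align*}
This is equivalent to the recursion
\[
(n+\partial-M)V_n=G_n\quad(n\ge1),\qquad
M:=\begin{pmatrix}1&-1&0\\-2&0&0\\0&0&1\end{pmatrix},
\]
where $G_n$ is the sum of $(0,-\sum_{0<j<n}X_jY_{n-j},0)$ and of an affine
function of $V_{n-1},V_{n-2}$.

The eigenvalues of $M$ are $-1,1,2$. For $n=1$ the solutions are
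$V_1=(m,-2m,2g\ell+a)$. For $n=2$, eliminating $Y_2$ gives the equation for
$X_2=x_1$ in \eqref{coef}. It leaves only $h$ free, and $\deg V_2\le2$. For
$n\ge3$ the operator $n+\partial-M$ is bijective on polynomial vectors and
preserves the degree. This proves existence, uniqueness and assertion 1. The
coefficient of $t^0$ in \eqref{second} shows that
$(1+\partial)(4+\partial)x_2+6mx_1$ has degree at most one, which gives $x_2$.

For convergence, use the submultiplicative norm
$\|\sum f_k\ell^k\|:=\sum2^k|f_k|$. On polynomials of degree at most $n$ we
have $\|\partial\|\le n/2$, so the inverses of $n+\partial-M$ on these spaces
are bounded uniformly in $n\ge3$. Hence $b_n:=\max(1,\|V_n\|)$ satisfies
$b_n\le K\sum_{0<j<n}b_jb_{n-j}$ for $n\ge2$, with $K\ge1$ uniform on compact
sets. Comparison with the Catalan numbers gives $b_n\le(4Kb_1)^n$. Finally
$|V_n(\ell)|\le b_n\max(1,|\ell|)^n$.
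\end{proof}

\begin{Def}
A solution of \eqref{red} \emph{reaches a $\psi$-pole} $t_0$ if it continues
analytically along a path ending with a segment towards $t_0$, on which it is
the sum of a series of Lemma \ref{leSeries} in $t-t_0$ and $\log(t-t_0)$. We
call $(\Theta,a,h)$ the \emph{data} of this series.
\end{Def}

The following alternative replaces any genericity assumption.

\begin{Thm}
\label{thAlt}
Every configuration of \eqref{SEIRS} is of one of the following two types.
\begin{enumerate}
\item $x=x^*+ce^{-pt}$ for some $x^*>0$ and $c\in\Rset$.
\item The solution reaches a $\psi$-pole $t_0$ at which $(t-t_0)^2S_1$ has a
finite nonzero limit.
\end{enumerate}
\end{Thm}

The theorem follows at once from Lemmas \ref{leExist} and \ref{leC} below. Both
rely on a scaling. If $(x,s,\rho)$ solves \eqref{red} with parameters $\Theta$,
then
\begin{equation}
\label{scale}
\big(\varepsilon x(\varepsilon t),\varepsilon^2s(\varepsilon t),
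\varepsilon^2\rho(\varepsilon t)\big)\quad\text{solves it with}\quad
\Theta^\varepsilon:=(\varepsilon\mu,\varepsilon m,\varepsilon\omega,
\varepsilon^2g,\varepsilon^2B).
\end{equation}
For $\Theta=0$ and $\rho=0$ the system is $\dot x=-s$, $\dot s=-xs$, with first
integral $x^2/2-s=:-2\theta^2$. Its solutions with $s\neq0$ are
\begin{equation}
\label{cot}
\hat\xi(t)=\Big(2\theta\cot\theta(t-\hat t),\
\frac{2\theta^2}{\sin^2\theta(t-\hat t)},\ 0\Big),\qquad
\theta,\hat t\in\Cset,
\end{equation}
understood as a limit if $\theta=0$. Near $\hat t$, this is the series with
data $(0,0,-\frac23\theta^2)$.

\begin{Lem}
\label{leStab}
Let $\Gamma$ be a path from $t_*$ to $\hat t$ that meets no pole of $\hat\xi$
before its end. Let $\xi_k$ solve \eqref{red} with parameters $\Theta_k\to0$,
and suppose $\xi_k(t_*)\to\hat\xi(t_*)$. Then, for large $k$, $\xi_k$ continues
along $\Gamma$ up to a fixed point $t'$ near $\hat t$, and from there along a
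segment to a $\psi$-pole $t_k$. Moreover $t_k\to\hat t$, and the data tend to
$(0,0,-\frac23\theta^2)$.
\end{Lem}

\begin{proof}
Fix $t'\ne\hat t$ on $\Gamma$, close to $\hat t$, and a branch of the logarithm
near $t'-\hat t$. By Lemma \ref{leSeries}, the value at $t'$ of the series
centered at $t_0$ is holomorphic in $(\Theta,a,h,t_0)$ near
$(0,0,-\frac23\theta^2,\hat t)$. For $\Theta=0$ we have $\rho=a$. If also
$a=0$, then $x^2/2-s=3h$ and $\partial x/\partial t_0=s\ne0$. So the Jacobian
matrix of $(a,h,t_0)\mapsto(\rho,x^2/2-s,x)$ is triangular and invertible at
the base point. By continuous dependence, $\xi_k(t')\to\hat\xi(t')$, and the
implicit function theorem concludes.
\end{proof}

We shall use three classical facts on entire functions of finite order
\cite{Hayman}. A quotient of two of them, if entire, has finite order. One that
has no zero is the exponential of a polynomial. Finally, if $f\not\equiv0$ is
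one of them and $Lf/f$ is entire, then $Lf/f$ is a polynomial, by the lemma on
the logarithmic derivative.

\begin{Lem}
\label{leExist}
If a configuration has non-constant $I$ and reaches no $\psi$-pole, then $S$ is
constant and the configuration is of type 1.
\end{Lem}

\begin{proof}
Let $N:=1+|x|+|\rho|$. We first show that $|s|/N$ is bounded on the set of all
values of all analytic continuations of the solution. Otherwise there are such
values $(x^k,s^k,\rho^k)$ with $N^k/|s^k|\to0$. In particular $|s^k|\to\infty$.

Suppose that $|x^k|^2/|s^k|$ is bounded along a subsequence. Translate the
corresponding times to $0$ and apply \eqref{scale} with
$\varepsilon=|s^k|^{-1/2}$. A subsequence of the rescaled states tends to some
$(\hat x,\hat s,0)$ with $|\hat s|=1$, which is the initial value of a solution
\eqref{cot}. Lemma \ref{leStab} then gives a $\psi$-pole, a contradiction.

So $|x^k|^2/|s^k|\to\infty$. Starting from the $k$-th value, move the time by
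$-\tau/x^k$, with $\tau\ge0$. As long as $|x-x^k|\le|x^k|/4$ and $N\le|s|$,
system \eqref{red} gives, for large $k$ and a constant $K$ depending only on
$\Theta$,
\[
\frac{d|s|}{d\tau}\ge\frac{|s|}2,\qquad
\Big|\frac{dx}{d\tau}\Big|+\Big|\frac{d\rho}{d\tau}\Big|\le\frac{K|s|}{|x^k|}.
\]
Consequently
\[
|x-x^k|+|\rho-\rho^k|\le\frac{2K|s|}{|x^k|},\qquad
\frac N{|s|}\le\frac{N^k}{|s^k|}+\frac{2K}{|x^k|}.
\]
Both conditions therefore persist until $|s|$ reaches $|x^k|^2/(16K)$. At the
new points $N/|s|\to0$ and $|x|^2/|s|$ is bounded, which we have just excluded.

Thus $|s|/N$ is bounded, and $|\dot x|+|\dot\rho|\le K'N$ along every
continuation. By Gronwall's lemma the solution continues along all rays from the
origin, and is entire of exponential type. Hence $s=L\lambda/\lambda$ is a
polynomial.

Modulo polynomials, the first two equations of \eqref{red} give
$\omega\rho\equiv sx$ and $\dot x\equiv-(m+s/\omega)x$. The third then shows
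that
\[
\big(\dot s-s(m+s/\omega)+\delta s-\omega g\big)\,x
\]
is a polynomial. If $s$ were not constant, the first factor would be nonzero,
so the entire function $x$ would be a polynomial. Then $s=L\lambda/\lambda$
would be bounded at infinity, a contradiction. So $s$ is a constant, and
$s\ge0$.

Now $\omega\rho=xs-\mu B$, and the first equation gives
$\lambda=\lambda^*+ce^{-p't}$ with $p':=m+s/\omega>0$, $c\ne0$ and
$\lambda^*\ge0$. If $\lambda^*=0$, then $\rho\to0$ as $t\to+\infty$, so $s=B$.
This means $S\equiv1$ and $I\equiv0$, which is excluded. Hence
$L\lambda=s\lambda$ gives $q=s=p'^2-pp'+q$, that is $p'=p$.
\end{proof}

\begin{Lem}
\label{leC}
A configuration that reaches a $\psi$-pole is of type 2.
\end{Lem}

\begin{proof}
Let $H:=\exp\int x\,dt$, so that $D(HS_1)=\mu H$. On the final segment to a
$\psi$-pole $t_0$, the function $x-2/(t-t_0)$ is bounded. So $H/(t-t_0)^2$ has
a nonzero limit, and $HS_1$ has a finite limit. It is therefore enough to find
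two $\psi$-poles joined by a path along which $\int H\,dt\neq0$: the two limits
of $HS_1$ cannot then both vanish.

Translate the given $\psi$-pole to $0$. Turn $k$ times around it, close enough
to stay in the domain of convergence, and apply \eqref{scale} with
$\varepsilon=1/k$. With $\ell_k:=\log\varepsilon+2\pi ik$, the resulting
solution $\xi_k$ is the series with data
\[
\big(\Theta^\varepsilon,\ \varepsilon^2\rho_0(\ell_k),\
\varepsilon^2x_1(\ell_k)\big)\ \longrightarrow\ (0,0,-\tfrac23\theta^2),
\qquad \theta:=2\pi i\sqrt g\neq0,
\]
by \eqref{coef}. By Lemma \ref{leSeries}, $\xi_k$ converges, on an initial part
of the segment from $0$ to $\pi/\theta$, to the solution \eqref{cot} with poles
at $0$ and $\pi/\theta$. By Lemma \ref{leStab}, $\xi_k$ reaches a second
$\psi$-pole $t_k\to\pi/\theta$.

Near both ends of the path from $0$ to $t_k$, the first component of $\xi_k$
minus its polar part is bounded uniformly in $k$. Away from the ends it
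converges uniformly. Let $H_k$ be the function $H$ of $\xi_k$, normalized by
$H_k/t^2\to1$ at $0$. Then
\[
\int_0^{t_k}H_k\,dt\ \longrightarrow\
\int_0^{\pi/\theta}\frac{\sin^2\theta t}{\theta^2}\,dt
=\frac{\pi}{2\theta^3}\neq0 .
\]
Undoing the scaling for one large $k$ gives the required path.
\end{proof}

\section{OBSERVABILITY AND IDENTIFIABILITY OF THE SEIRS MODEL}
\label{se5}

The exchange known for the SEIR model \cite{Ovchinnikov,Campillo} has a
counterpart here. Define the \emph{twin} of a configuration by keeping
$\mu,\omega,S,R,S_1$ and setting
\begin{equation}
\label{twin}
\begin{gathered}
\tilde\sigma=\gamma,\qquad\tilde\gamma=\sigma,\qquad
\tilde\beta=\frac\sigma\gamma\beta,\qquad
\tilde\alpha=\frac\sigma\gamma\alpha,\\
\tilde I=\frac\gamma\sigma I,\qquad \tilde E=E+I-\tilde I,\qquad
\tilde I_1=\frac\gamma\sigma I_1,\qquad \tilde E_1=E_1+I_1-\tilde I_1 .
\end{gathered}
\end{equation}
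By substitution, the twin solves \eqref{SEIRS} and has the same outputs $y$ and
$y_1$. It is a configuration when $\tilde E(0),\tilde E_1(0)\ge0$, and it
coincides with the original when $\sigma=\gamma$.

\begin{Thm}
\label{thSEIRS}
Consider any configuration of \eqref{SEIRS}.
\begin{enumerate}
\item If $I$ is not constant, every configuration with the same output $y_1$ is
equal to it or to its twin.
\item If $I$ is constant, a continuum of configurations has the same output
$y_1$.
\end{enumerate}
\end{Thm}

\begin{proof}
We begin with assertion 2. If $I\equiv0$, then $\beta$ is arbitrary. If $I$ is
a positive constant, then $(x,s,\rho)$ is an equilibrium, with $s=q$,
$\rho=g\lambda/\delta$ and $B=q+(m+g/\delta)\lambda$. Keep
$\lambda,\alpha,\sigma,\gamma,\mu$, choose any $\omega>0$, and define $\beta$
and a new equilibrium by these formulas. The equations for $S_1,E_1,I_1$ are
unchanged, and so is $y_1$.

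For assertion 1, take two configurations with the same $y_1$, the first with
non-constant $I$. It suffices to prove that
\begin{equation}
\label{goal}
\tilde\Theta=\Theta,\qquad \tilde\kappa=\kappa,\qquad \tilde S_1=S_1 .
\end{equation}
Indeed, \eqref{out} and \eqref{red} then show that $x,s,\rho$ agree. The
numbers $\mu,m,g$ determine $\{\sigma,\gamma\}$. Once $\sigma$ is chosen,
$\beta=B/\sigma$, $\alpha=\kappa/\sigma$, $I=\lambda/\beta$ and
$I_1=y_1/\alpha$, and $E,E_1$ follow from \eqref{SEIRS}. The two choices give
the configuration and its twin. We distinguish two cases, according to Theorem
\ref{thAlt}.

\medskip\noindent$\bullet$ {\bf Both configurations are of type 1.}
Write $x=x^*+pu$, where $u:=(c/p)e^{-pt}$ and $c\neq0$. Put
$H:=\exp(x^*t-u)$, so that $D(HS_1)=\mu H$. Define $\tilde u,\tilde H$ in the
same way, allowing $\tilde u=0$.

The entire function $S_1$ has infinite order. Otherwise $HS_1$ would tend to
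$0$ as $\operatorname{Re}t\to-\infty$ on the horizontal lines where $u>0$. The
integral of $H$ along a contour coming from $-\infty$ on one such line and
returning on the next would then vanish. But in the variable $u$ this integral
is a nonzero multiple of Hankel's integral of $u^{-1-x^*/p}e^{-u}$, hence of
$1/\Gamma(1+x^*/p)\ne0$.

Let now $P:=(D+\mu)\tilde L$ and $\tilde P:=(D+\tilde\mu)L$. By \eqref{out},
$\kappa PS_1-\tilde\kappa\tilde P\tilde S_1$ is constant. The function
$Q:=H\,P(1/H)$ is a cubic polynomial in $u$ with leading coefficient $-p^3$,
and $PS_1-QS_1$ is a polynomial in $u$. Defining $\tilde Q$ likewise, we see
that
\[
\kappa QS_1-\tilde\kappa\tilde Q\tilde S_1
\]
is a linear combination of exponentials. In particular $\tilde Q\not\equiv0$.
Apply to it the operator $\tilde Q\,(D+\tilde x)-\dot{\tilde Q}$, which maps
$\tilde Q\tilde S_1$ to $\tilde\mu\tilde Q^2$. We find that
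\[
\big(\tilde Q\dot Q-\dot{\tilde Q}Q+(\tilde x-x)Q\tilde Q\big)S_1
\]
has finite order. The first factor must vanish, so $\tilde H/H=K\tilde Q/Q$ for
a constant $K\ne0$.

Thus $\tilde H/H$ has finite order, and $u-\tilde u$ is a polynomial. As it
tends to $0$ at $+\infty$, we get $\tilde u=u$ and $\tilde p=p$. Letting
$t\to-\infty$ in $e^{(\tilde x^*-x^*)t}=K\tilde Q/Q$ gives $\tilde x^*=x^*$ and
$K=1$. So $(P-\tilde P)(1/H)=0$, and $P=\tilde P$ because $1/H$ has infinite
order. The coefficients of $D^2$ give $\tilde\mu=\mu$. Hence $\tilde L=L$,
$\tilde m=m$, $\tilde g=g$ and $\tilde\lambda=\lambda$.

By \eqref{out}, $\tilde s=s$ and $\tilde\kappa\tilde S_1=\kappa S_1$. Applying
$D+x$ gives $\tilde\kappa=\kappa$. The first two equations of \eqref{red} give
$\Delta\rho=\Delta B$ and $\rho\,\Delta\omega+(\mu+\tilde\omega)\Delta B=0$. By
the third, $\rho$ is not constant. So $\Delta\omega=\Delta B=0$, and
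\eqref{goal} holds.

\medskip\noindent$\bullet$ {\bf One of the configurations is of type 2.}
Since \eqref{goal} is symmetric, we may assume that it is the first. Translate
its $\psi$-pole to $0$, and let $C:=\lim t^2S_1\ne0$.

\smallskip\emph{Step 1: the second configuration has the same $\psi$-pole.}
On the final segment, consider the smooth functions that have an asymptotic
expansion in $\cF$ which may be differentiated termwise any number of times.
They form a ring containing $x,s,\rho$ and the entire functions. This ring is
stable under differentiation and integration, hence under solving linear
equations with constant coefficients. It contains the exponential of any
element tending to $0$, and, near $0$, the inverse of any element whose leading
term is $ct^n$ with $c\in\Cset\setminus\{0\}$. In particular it contains
$H=\exp\int x\,dt$, $S_1$ and $y_1$. We use the same letter for a function and
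its expansion.

By \eqref{out}, $Ly_1$ starts with $2\kappa Ct^{-3}$, so $y_1$ starts with
$\kappa Ct^{-1}$. The equation
$\tilde\kappa(D+\tilde\mu)(1-\tilde S_1)=\tilde Ly_1$ continues $\tilde S_1$
along the path, and shows that it starts with $\tilde Ct^{-2}$, where
\[
\tilde\kappa\tilde C=\kappa C .
\]
Deform the path slightly, away from its end, to avoid the zeros of
$\tilde S_1$. Then $\tilde x=(\tilde\mu-D\tilde S_1)/\tilde S_1$ continues
along it, and so do $\tilde\rho$ and $\tilde s$, by the third and first
equations of \eqref{red}. These three functions have expansions, and $\tilde x$
starts with $2/t$. So Lemma \ref{leSeries} applies to both configurations.

\smallskip\emph{Step 2: expansion of the output.}
Put $\zeta:=t\ell$ and $\cO:=\Cset[[t,\zeta]]\subset\cF$. Thus $t^j\cO$
consists of the series whose monomials $t^n\ell^k$ all satisfy $n-k\ge j$. We
write $f\simeq t^jF(\zeta)$ when $f-t^jF(\zeta)\in t^{j+1}\cO$, and dots now
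denote higher powers of $\zeta$. For a series $f$ without negative powers of
$t$, let $Jf$ be its primitive without term in $t^0$. Then
\[
D(t^j\zeta^k)\simeq(j+k)\,t^{j-1}\zeta^k,\qquad
J(t^j\zeta^k)\simeq\frac{t^{j+1}\zeta^k}{j+k+1}\quad(j+k\ge0).
\]
Lemma \ref{leSeries} and \eqref{red} give
\begin{equation}
\label{lead}
x\simeq t^{-1}\big(2-\tfrac23g\zeta^2+0\,\zeta^3+\cdots\big),\qquad
s\simeq t^{-2}\big(2+\tfrac23g\zeta^2+\cdots\big),\qquad
\rho-2g\ell\in\cO .
\end{equation}

Let $W:=S_1/C$ and $\varphi:=2W/s-1$. With the normalization
$H=t^2\exp J(x-2/t)$, we have $HW=1+(\mu/C)JH$. So $\varphi$ belongs to $\cO$
and has no term in $t^0$. By \eqref{red} and \eqref{out},
\[
\dot\varphi=\frac{2\mu/C-(1+\varphi)(\mu B+\omega\rho)}{s}.
\]
The right-hand side lies in $t\cO$ and contains only powers $t^n$ with $n\ge2$.
So $\varphi$ lies in $t^2\cO$ and contains only powers $t^n$ with $n\ge3$.
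Inserting this in the same formula, we get
$\dot\varphi\simeq-g\omega t(\zeta-\frac13g\zeta^3+\cdots)$. Therefore
$\varphi s\lambda$ has no negative power of $t$, and
\[
\varphi s\lambda\simeq
-4g\omega\,t^{-1}\big(\tfrac13\zeta-\tfrac1{15}g\zeta^3+\cdots\big).
\]

By \eqref{out}, $\eta:=2y_1/(\kappa C)-\lambda$ solves
$L\eta=\varphi s\lambda$. One formal solution is
$\sum_{j\ge0}(-pJ-qJ^2)^jJ^2(\varphi s\lambda)$, and the others differ from it
by power series in $t$ alone. So there are constants $c_0,c_1$ such that
\begin{equation}
\label{eta}
\eta-c_0\simeq
t\big(c_1-\tfrac23g\omega\zeta+\tfrac1{45}g^2\omega\zeta^3+\cdots\big).
\end{equation}
The same holds for $\tilde\eta$. Since $\tilde\kappa\tilde C=\kappa C$, we have
\begin{equation}
\label{z}
z:=\Delta x=\Delta\mu-\Delta\eta\in\Cset+t\cO .
\end{equation}

\smallskip\emph{Step 3: identification of $g$ and $m$.}
By \eqref{z}, the monomials $t\ell^2$, $t^2\ell^2$ and $t\ell$ do not occur in
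$z$. In view of \eqref{coef} and $g>0$, this gives successively $\tilde g=g$,
$\tilde m=m$ and $\tilde v_0=v_0$. As $x_0=m$, it follows that $z\in t\cO$.

Put $\cL z:=\ddot z+D(xz)$. Subtracting the two copies of \eqref{second} yields
\begin{subequations}
\begin{gather}
\label{d1}
\cL z+z\dot z+m\big(\dot z+2xz+z^2-\Delta(\mu^2)\big)
+(z-\Delta\mu)\tilde v+\lambda\,\Delta v=0,\\
\label{d2}
(D+\tilde\delta)\Delta v=gz-v\,\Delta\delta-\Delta\chi .
\end{gather}
\end{subequations}
By \eqref{lead}, if $z\simeq t^n\sum_kf_k\zeta^k$ and $f_{-1}=f_{-2}=0$, then
\begin{equation}
\label{cL}
\cL z\simeq t^{n-2}\Big(\sum_{k=0}^3(n+k-1)
\big[(n+k+2)f_k-\tfrac23gf_{k-2}\big]\zeta^k+\cdots\Big).
\end{equation}

\smallskip\emph{Step 4: identification of $\mu$ and $\omega$.}
The series $\Delta v$ lies in $\cO$ and has no term in $t^0$. So \eqref{d2}
gives $\Delta v\simeq-2g\,\Delta\delta\,\zeta$, and \eqref{d1} reduces to
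\[
\cL z\simeq2g\,t^{-1}\Big(\Delta\mu\,\zeta
+\Delta\delta\,\zeta\big(2-\tfrac23g\zeta^2+\cdots\big)\Big).
\]
By \eqref{eta} and \eqref{z}, formula \eqref{cL} applies with $n=1$,
$f_1=\frac23g\Delta\omega$ and $f_3=-\frac1{45}g^2\Delta\omega$. The
coefficients of $\zeta$ and $\zeta^3$ give
\[
4f_1=2g\Delta\mu+4g\Delta\delta,\qquad
18f_3-2gf_1=-\tfrac43g^2\Delta\delta .
\]
Since $\Delta\delta=\Delta\omega+\Delta\mu$, these equations are
\[
2\Delta\omega+9\Delta\mu=0,\qquad 3\Delta\omega-10\Delta\mu=0 .
\]
Hence $\tilde\mu=\mu$ and $\tilde\omega=\omega$.

\smallskip\emph{Step 5: identification of $B$, $\kappa$ and $S_1$.}
Now $\tilde L=L$, so \eqref{out} gives $\tilde\lambda\tilde W=\lambda W$, that
is $z=-\lambda\,\Delta W/\tilde W$. Since $(D+\mu)W=\mu/C-\lambda W$, the
function $(D+\mu)\Delta W$ is constant, and $\Delta W$ is entire.

Suppose $\Delta W\not\equiv0$, and let $n-1\ge0$ be its order at $0$. We have
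$\tilde W=(1+\tilde\varphi)\tilde s/2\simeq t^{-2}(1+\frac13g\zeta^2+\cdots)$.
So $z\simeq c\,t^n(1-\frac23g\zeta^2+\cdots)$ with $c\ne0$, and \eqref{cL}
gives
\begin{equation}
\label{A}
\cL z\simeq c\,t^{n-2}\big((n-1)(n+2)-\tfrac23g(n+1)(n+5)\zeta^2+\cdots\big).
\end{equation}
In particular $\cL z\in t^{n-2}\cO\setminus t^{n-1}\cO$.

Let $e(t):=(1-e^{-\delta t})/\delta$. By \eqref{d2} and $\Delta v_0=0$, we have
$\Delta v+e(t)\Delta\chi\in t^{n+1}\cO$. Then \eqref{d1} gives
\begin{equation}
\label{Bq}
\cL z-\lambda e(t)\,\Delta\chi\in t^{n-1}\cO,\qquad\text{where}\quad
\lambda e(t)\simeq2-\tfrac23g\zeta^2+\cdots .
\end{equation}
Relations \eqref{A} and \eqref{Bq} force $\Delta\chi\neq0$ and $n=2$. They then
require $c(4-14g\zeta^2)=\Delta\chi\,(2-\frac23g\zeta^2)$, which is impossible.

Thus $\tilde W=W$ and $z=0$. By \eqref{d1} and \eqref{d2}, $\Delta v=0$ and
$\Delta\chi=0$, so $\tilde B=B$. Finally $(D+x)W=\mu/C$ gives $\tilde C=C$,
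whence $\tilde\kappa=\kappa$ and $\tilde S_1=S_1$. This last identity extends
back along the path to real times, and \eqref{goal} is proved.
\end{proof}

The quantities left invariant by \eqref{twin} are therefore recovered without
ambiguity.

\begin{Cor}
If $I$ is not constant, then $y_1$ determines $\mu$, $\omega$, the set
$\{\sigma,\gamma\}$, the basic reproduction number
$\sigma\beta/((\sigma+\mu)(\gamma+\mu))$, and the functions $S$, $E+I$, $R$,
$S_1$, $E_1+I_1$ and $y$. If the sign of $\sigma-\gamma$ is also known, it
determines all the coefficients and the whole state of \eqref{SEIRS}.
\end{Cor}

\begin{Rem}
In the infinite system of \cite{FB}, the transformation \eqref{twin} can be
applied to every pair $(E_i,I_i)$, and it preserves every output $\alpha I_i$.
So these further measurements cannot tell the twins apart, as long as the
transformed initial state is nonnegative.
\end{Rem}

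\begin{Rem}
If neither $I$ nor $S$ is constant, then $y$ alone also determines a
configuration of \eqref{SEIRS} up to its twin, in contrast with the SIS model.
Indeed, Lemma \ref{leExist} provides a $\psi$-pole, and equality of the outputs
$y$ gives $\tilde\lambda=c\lambda$ with $c>0$. The coefficient of $t^{-3}$ in
\eqref{second} forces $c=1$, so $z=\Delta\mu$ is constant. Step 3 gives
$\tilde g=g$, $\tilde m=m$ and $z=0$. Then \eqref{d1} and \eqref{d2} give
$\Delta v=0$ and $\Delta\delta=\Delta\chi=0$. Hence $\Theta$,
$\kappa=By/\lambda$ and $(x,s,\rho)$ agree. Here ``configuration'' refers only
to the coefficients and $(S,E,I,R)$, since $y$ carries no information on the
initial values of $S_1,E_1,I_1$.
\end{Rem}

\section{CONCLUSIONS}

For the SEIRS model without infection-induced mortality, an unknown fraction of
the primo-infected determines the coefficients and the state of \eqref{SEIRS},
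up to the exchange \eqref{twin}, exactly when the prevalence is not constant.
For the SIS model with non-constant prevalence, it determines them outside
explicit resonant cases. There, neither the total number of infected nor the
knowledge of the mortality rate, both used in \cite{FB}, is needed. These
results concern exact data and give no stability estimate. Quantifying the
effect of noise, and allowing infection-induced mortality, which changes the
nature of the singularities, are questions left open here.

\begin{thebibliography}{99}

\bibitem{Campillo}
E.~Campillo-Funollet and J.~Van Yperen.
Comprehensive identifiability analysis and reliable parameter estimation for an
SEIR model. arXiv:2607.09137, 2026.

\bibitem{Conte}
R.~Conte.
The Painlev\'e approach to nonlinear ordinary differential equations.
arXiv:solv-int/9710020, 1997.

\bibitem{Cunniffe}
N.~Cunniffe, F.~Hamelin, A.~Iggidr, A.~Rapaport and G.~Sallet.
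Observability, identifiability and epidemiology: a survey. arXiv:2011.12202.

\bibitem{Fang}
M.~Fang.
\emph{Mathematical modelling, observation and identification of epidemiological
models with reinfection}. PhD thesis, Sorbonne Universit\'e, 2024.

\bibitem{FB}
M.~Fang and P.-A.~Bliman.
Modelling, analysis, observability and identifiability of epidemic dynamics
with reinfections. arXiv:2201.10157, 2022.

\bibitem{FBEU}
M.~Fang, P.-A.~Bliman, D.~Efimov and R.~Ushirobira.
A class of nonlinear state observers for an SIS system counting
primo-infections. In \emph{IEEE Conference on Decision and Control}, 2022.

\bibitem{Fefferman}
C.~Fefferman.
Reconstructing a neural net from its output.
\emph{Revista Matem\'atica Iberoamericana}, 10, 1994.

\bibitem{Hayman}
W.~K.~Hayman.
\emph{Meromorphic Functions}. Clarendon Press, 1964.

\bibitem{Hille}
E.~Hille.
\emph{Ordinary Differential Equations in the Complex Domain}. Wiley, 1976.

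\bibitem{Hong}
H.~Hong, A.~Ovchinnikov, G.~Pogudin and C.~Yap.
Global identifiability of differential models.
\emph{Communications on Pure and Applied Mathematics}, 73, 2020.

\bibitem{Katriel}
G.~Katriel.
Epidemics with partial immunity to reinfection.
\emph{Mathematical Biosciences}, 228, 2010.

\bibitem{Kubik}
A.~B.~Kubik, B.~Ivorra, A.~Rapaport and \'A.~M.~Ramos.
Identifiability and observability analysis for epidemiological models: insights
on the SIRS model. arXiv:2506.11583, 2025.

\bibitem{Ovchinnikov}
A.~Ovchinnikov, A.~Pillay, G.~Pogudin and T.~Scanlon.
Computing all identifiable functions of parameters for ODE models.
arXiv:2004.07774, 2020.

\bibitem{VS}
D.~Viswanath and S.~\c{S}ahuto\u{g}lu.
Complex singularities and the Lorenz attractor.
\emph{SIAM Review}, 52, 2010.

\bibitem{Zalcman}
L.~Zalcman.
A heuristic principle in complex function theory.
\emph{American Mathematical Monthly}, 82, 1975.

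\end{thebibliography}
\end{document}
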